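# When the Hybrid Gradient Method Stays Within One Iteration of the Minimal Residual Method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The hybrid gradient method (HGM) of Oviedo, Dalmau and Herrera uses different merit functions in its two line searches, and so loses the orthogonality that makes Krylov methods optimal. We ask how many iterations this mismatch costs. We work in exact arithmetic with a limiting spectral measure on $[\ell,L]$, $\kappa=L/\ell\ge2$, whose density is the Marchenko–Pastur density times a fixed positive $C^2$ profile. We assume that the parameter $\theta$ of HGM satisfies $(1-\theta)/(2\theta)\le c_0\ell$, where $c_0>0$ is a small constant that depends on the profile but not on $\kappa$. We prove that the gradient norm of HGM is then less than one iteration behind that of the minimal residual method for at least $\kappa^{3/4}$ iterations, and within a factor two of it for at least $\kappa$ iterations. If the first correction step is omitted, the lag stays below one iteration forever. Under the same assumptions, for large $\kappa$ and relative gradient tolerances between $e^{-\sqrt\kappa}$ and $\kappa^{-1/4}$, HGM stops $\frac18\sqrt\kappa\log\kappa+O(\sqrt\kappa)$ iterations before the conjugate gradient method.

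**KEYWORDS**
Gradient methods, convex quadratic optimization, average-case analysis, orthogonal polynomials.

## 1. Introduction

This work concerns the speed of the hybrid gradient method (HGM) of Oviedo, Dalmau and Herrera [1] on the problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12x^\top Ax-x^\top b, \tag{1}$$

where $A$ is symmetric positive definite with spectrum in $[\ell,L]$, and $\kappa=L/\ell$. An iteration begins with a gradient step whose length minimizes $(1-\theta)f+\theta\|\nabla f\|^2$. Following Brezinski and Redivo-Zaglia [2], it then minimizes $\|\nabla f\|$ on the line through the resulting point and the penultimate iterate.

For $\theta=1$ this is the delayed weighted gradient method [3], which minimizes the gradient norm over the Krylov space [4]. It therefore coincides with the minimal residual method (MR). Krylov optimality also holds when both searches use the mixed merit function [5]. In HGM with $\theta<1$ the two searches disagree, and those arguments fail.

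Put $\nu=(1-\theta)/(2\theta)$. The theorem in [1] assumes $\nu\le\ell$, and its convergence factor guarantees at best $O(\kappa^2\log(1/\epsilon))$ iterations. Yet several experiments in [1] show iteration counts that grow like $\sqrt\kappa$ and fall below those of the conjugate gradient method (CG). The authors attribute this advantage to the stopping criterion and leave a theoretical explanation open.

We ask a sharper question: *how many iterations does HGM lose against the optimal method?* For spectral densities of Marchenko–Pastur type (Assumption A below) and $\nu\le c_0\ell$, we prove

$$\|g_k^{MR}\|\le\|g_k\|<\|g_{k-1}^{MR}\|, \tag{2}$$

where $g_k$ and $g_k^{MR}$ are the gradients of HGM and MR. The constant $c_0$ does not depend on $\kappa$. Inequality (2) holds for $k\le c_0(\ell/\nu)\kappa^{3/4}$, and for every $k$ if the first correction is skipped. In this setting we also find the leading term of the advantage over CG.

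Average-case analyses are available for CG and MR [6, 7] and for momentum methods with prescribed coefficients [8]. The work closest to ours is that of Chen and Trogdon [9]. In the spirit of Greenbaum [10], they view a perturbed Lanczos run as an exact run for a nearby measure, and they prove forward stability for densities with square-root edges. We adopt that viewpoint. Their bounds, however, need local errors of order $k^{-2}$ or smaller. In HGM at $k\approx\sqrt\kappa$, consecutive gradients already miss $A$-orthogonality by a relative amount of order $(\nu/\ell)/k$. We use the structure of these errors to obtain estimates that are uniform in $\kappa$. The main tools are Baxter's theorem [11, 12] and an identity modelled on the first integrals of the discrete Neumann system [13].

Sections 2 and 3 recall the methods and state the spectral assumption. Section 4 contains the analysis. Section 5 compares the predicted advantage over CG with the tables of [1], and Section 6 concludes.

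## 2. The minimal residual and conjugate gradient methods

All methods considered here produce gradients $P_k(A)g_0$ with $\deg P_k\le k$ and $P_k(0)=1$. They compute their coefficients from the inner products

$$\langle P(A)g_0,Q(A)g_0\rangle=\int PQ\,d\mu ,$$

where $\mu$ is the spectral measure of $(A,g_0)$. They therefore make sense for any measure on $[\ell,L]$: the space is $L^2(\mu)$, $A$ is multiplication by $\lambda$, and $g_0=1$. Continuous measures describe the limit $n\to\infty$. We return to matrices in Corollary 4.8.

MR minimizes $\|P_k(A)g_0\|$. Its $P_k$ is the $k$th orthogonal polynomial of $\lambda\,d\mu$, normalized at $0$. With $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, we have the Chebyshev bound and the standard relation with CG [14]:

$$\|g_k^{MR}\|\le2q^k\|g_0\|,\qquad \|g_k^{CG}\|^{-2}=\|g_k^{MR}\|^{-2}-\|g_{k-1}^{MR}\|^{-2}. \tag{3}$$

**Assumption A.** *We have $\kappa\ge2$ and, for a fixed strictly positive $W\in C^2[-2,2]$,*

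$$d\mu(\lambda)\ \propto\ W\!\left(\frac{2(L+\ell-2\lambda)}{L-\ell}\right)\frac{\sqrt{(\lambda-\ell)(L-\lambda)}}{\lambda}\,d\lambda\quad\text{on }[\ell,L].$$

The choice $W=1$ gives the Marchenko–Pastur law. On a given interval, the assumption allows every density equal to $\sqrt{(\lambda-\ell)(L-\lambda)}$ times a positive $C^2$ function.

## 3. The hybrid gradient method

Let $\theta\in(0,1)$. In terms of gradients, Algorithm 2 of [1] sets $g_{-1}=g_0$ and repeats

$$r_k=g_k-\alpha_kAg_k,\qquad g_{k+1}=g_{k-1}+\omega_k(r_k-g_{k-1}),$$

where the two scalars are determined by

$$\langle r_k,(A+\nu I)g_k\rangle=0,\qquad \langle g_{k+1},r_k-g_{k-1}\rangle=0. \tag{4}$$

Since $g_{-1}=g_0$, the first iteration amounts to a minimal gradient step, so $\langle g_1,Ag_0\rangle=0$. We write HGM° for the variant that takes $\omega_0=1$ and is otherwise identical.

Some restriction on the spectrum is needed for a comparison with MR. Let $n=2$ and suppose $g_0$ is not an eigenvector. Then $g_2^{MR}=0$. For HGM we have $\langle g_0,(A+\nu I)g_1\rangle=\nu\|g_1\|^2\neq0$. By (4), $g_2=0$ would force $\omega_1=1$ and $r_1=0$. This is impossible, because $g_1$ is not an eigenvector.

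## 4. Comparison with the minimal residual method

We show that the HGM polynomials are exactly orthogonal for a modified profile $V$. We then show that $W/V$ is almost constant near the small eigenvalues.

Scaling $A$ and $\nu$ by a common factor changes neither the gradients nor $\nu/\ell$. We may thus assume $L-\ell=4$ and write

$$\lambda=\sigma-x,\qquad \sigma=q+q^{-1}\in(2,6],\qquad \lambda\,d\mu=W\,d\tau,\qquad \int W\,d\tau=1,$$

where $d\tau=\frac1{2\pi}\sqrt{4-x^2}\,dx$ on $[-2,2]$. Then $\lambda\le8$ and $\nu\kappa\le8\nu/\ell$. **Throughout, the positive constants $c$, $C$ and those implied by $\asymp$ and $O(\cdot)$ depend only on $W$.**

Put $x=\zeta+\zeta^{-1}$ and let $\oint$ denote the mean over $|\zeta|=1$. Then $\int h\,d\tau=-\frac12\oint h\,(\zeta^{-1}-\zeta)^2$. For $n\in\mathbb Z$ let

$$U_n(x)=\frac{\zeta^{-n-1}-\zeta^{n+1}}{\zeta^{-1}-\zeta}.$$

The $U_n$ with $n\ge0$ are orthonormal for $\tau$, and $U_{-n-2}=-U_n$. We write $\check F(\zeta)=F(1/\zeta)$.

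For a convergent sequence $(y_k)_{k\ge0}$, set $y_{-1}=0$ and $\Delta y_k=y_k-y_{k-1}$, and define

$$\bar y_k=\sup_{j\ge k}|y_j-y_\infty|,\qquad \|y\|_{\mathcal B}=|y_\infty|+\sum_{k\ge0}\bar y_k,\qquad \|y\|_{BV}=\sum_{k\ge0}|\Delta y_k|.$$

Both norms are submultiplicative up to a constant. Moreover, $\|y\|_{BV}\le2\|y\|_{\mathcal B}$ and $(k+1)\bar y_k\le\|y\|_{\mathcal B}$. Let $\mathcal B$ be the Banach space of complex sequences with finite first norm, and $\mathcal B_0$ the subspace where $y_\infty=0$. In $\mathcal B_0$, the truncations of a sequence converge to it.

For a function on the circle, put $\|h\|_1=\sum|\hat h_j|$ and use Beurling's norm [15]

$$\|h\|_*=\sum_{k\ge0}\sup_{|j|\ge k}|\hat h_j|.$$

We have $\|h\|_1\le2\|h\|_*$. Splitting a convolution at half the index gives $\|h_1h_2\|_*\le8\|h_1\|_*\|h_2\|_*$.

### 4.1. A family of orthogonal polynomials

For $\gamma\in\mathcal B_0$, define $F_n=\sum_{j=0}^nf_{n,j}\zeta^j$ by the Szegő recursion

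$$F_0=1,\qquad F_{n+1}=F_n-\gamma_n\zeta^{n+1}\check F_n. \tag{5}$$

We use two classical facts [11], [12, Sections 1.5 and 5.2].

**(S1)** Let $\gamma$ be real and summable, with all $|\gamma_j|<1$. Then $F_n$ converges in $\|\cdot\|_1$ to a function $F_\infty$ without zeros in the closed unit disc. The integral $\oint\zeta^{-j}F_n|F_\infty|^{-2}$ vanishes for $1\le j\le n$ and equals $\prod_{i\ge n}(1-\gamma_i^2)^{-1}$ for $j=0$. Each $\gamma_j$ is a smooth, scale-invariant function of finitely many Fourier coefficients of $|F_\infty|^{-2}$.

**(S2)** Every even, strictly positive weight $h$ with $\sum|j||\hat h_j|<\infty$ is a multiple of $|F_\infty|^{-2}$ for such a $\gamma$, and $\sum j|\gamma_j|<\infty$.

Let $\gamma^*\in\mathcal B_0$ be the sequence that (S2) assigns to $W$. A star marks quantities evaluated at $\gamma^*$. Following Szegő's mapping from the circle to the interval, define

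$$p_k=\sum_{j=0}^{2k+1}f_{2k+1,j}U_{k-j},\qquad B_k=\frac{1-\gamma_{2k+1}}{1-\gamma_1}\prod_{j=1}^{2k}(1-\gamma_j^2). \tag{6}$$

The polynomial $p_k$ is monic of degree $k$ in $x$. For $\gamma$ as in (S1), put $V=B_\infty|F_\infty|^{-2}$. Then

$$\int p_kU_jV\,d\tau=\oint(\zeta^{j-k}-\zeta^{-j-k-2})F_{2k+1}V.$$

By (S1) and (5), this is $0$ for $0\le j<k$ and $B_k$ for $j=k$. Thus the $p_k$ are orthogonal for the probability measure $V\,d\tau$, and $V^*=W$. Consequently,

$$p_{k+1}=(x-a_k)p_k-b_kp_{k-1},\qquad b_k=B_k/B_{k-1},\qquad p_{-1}=0. \tag{7}$$

Reading off the coefficient of $U_k$ in $p_{k+1}$ gives

$$T_k:=a_0+\dots+a_k=\gamma_0-\gamma_{2k+2}-\sum_{j=1}^{2k+2}\gamma_{j-1}\gamma_j. \tag{8}$$

These are rational identities in $\gamma$, so they persist for complex $\gamma$ near $\gamma^*$. Finally, set

$$\psi_k=p_k(\sigma),\qquad \alpha_k=\frac1{\sigma-a_k},\qquad w_k=\frac{B_k}{\psi_k\psi_{k+1}},\qquad \beta_k=\frac{w_k}{w_{k-1}}\ \ (k\ge1).$$

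**Lemma 4.1.** *There is a ball $\Omega\subset\mathcal B_0$ centered at $\gamma^*$, independent of $\kappa$, on which the following hold.*

*(a) The series $M(\zeta)=\sum_jM_j\zeta^j$, with $M_j=\sup_n|f_{n,j}|$, satisfies $\|M\|_*\le C$. Also $\|F_n-F_n^*\|_1\le C\|\gamma-\gamma^*\|_{\mathcal B}$, and $|F_\infty|\asymp1$ on the circle.*

*(b) We have $|B_k|\asymp1$, and the sequences $1/B$, $\log B$, $T$ and $\alpha$ are bounded in $\mathcal B$.*

*(c) We have $|\psi_k|\asymp U_k(\sigma)$, $\|(1/\beta_k)_{k\ge1}\|_{BV}\le C$ and $\beta_k\to q^2$.*

**Proof.** (a) Choose $N$ and $\Omega$ so that $h=\sum_{j\ge N}|\gamma_j|\zeta^{j+1}$ has $\|h\|_*\le1/16$ on $\Omega$. Let $M^{(n)}$ have the coefficients $\max_{N\le i\le n}|f_{i,j}|$. By (5), it is dominated coefficientwise by $M^{(N)}+h\check M^{(n)}$. Hence $\|M^{(n)}\|_*\le2\|M^{(N)}\|_*$, which bounds $\|M\|_*$. The second assertion follows from

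$$\|F_{n+1}-F_{n+1}^*\|_1\le(1+|\gamma_n|)\|F_n-F_n^*\|_1+C|\gamma_n-\gamma_n^*|,$$

and it implies the third after shrinking $\Omega$.

(b) Shrink $\Omega$ so that $\sup_j|\gamma_j|\le1-c$. By (6) and (8), $|B_k|\asymp1$ and $|B_k-B_\infty|+|T_k-T_\infty|\le C\bar\gamma_k$. We define $\log B_k$ as the sum of the principal logarithms of its factors. Since $a_k^*\in(-2,2)$ and $a_k^*\to0$, a further shrinking gives $|\sigma-a_k|\ge c$ for all $\sigma\ge2$. The bounds follow.

(c) Put $y_k=\psi_k/U_k(\sigma)=\sum_{j\le2k+1}f_{2k+1,j}Q_{kj}$, where $Q_{kj}=U_{k-j}(\sigma)/U_k(\sigma)$. For $0\le j\le2k+1$ we have $|Q_{kj}|\le1$ and

$$0\le q^j-Q_{kj}=\frac{q^{-j}-q^j}{q^{-2k-2}-1}\le\frac{2(q^{-j}-1)}{q^{-2k-2}-1}\le\frac j{k+1},$$

the last step by convexity. By (a) and dominated convergence, $y_k^*\to F_\infty^*(q)$ uniformly in $q$. The limit is bounded below on $[0,1]$. Each $y_k^*$ is also positive and continuous for $\sigma\in[2,6]$, since the zeros of $p_k^*$ lie in $(-2,2)$. Hence $y_k^*\ge c$, and (a) gives $|y_k|\asymp1$ on a small enough $\Omega$.

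The displayed formula also shows that $Q_{kj}$ is nondecreasing in $k$. Therefore

$$\|y\|_{BV}\le|y_0|+2\sum_jM_j+\sum_n\|F_{n+1}-F_n\|_1\le C.$$

Now use $1/\beta_k=\psi_{k+1}/(b_k\psi_{k-1})$, together with the fact that $U_{k+1}(\sigma)/U_{k-1}(\sigma)$ decreases from $\sigma^2-1$ to $q^{-2}$. □

For $e\in\{0,1\}$, let $S_k^e=p_kp_{k+e}/B_k$. For $z=\xi+\xi^{-1}$ with $0<|\xi|<1$, define

$$u_k(z)=\int\frac{S_k^0\,W\,d\tau}{z-x},\qquad v_k(z)=\int\frac{S_k^1\,W\,d\tau}{z-x}.$$

**Lemma 4.2.** *Let $\gamma\in\Omega$.*

*(a) For every function $h$ of $x$ with $\|h\|_*<\infty$, the sequence $\int S_k^eh\,d\tau$ has $\mathcal B$-norm at most $C\|h\|_*$. Its limit is $B_\infty^{-1}\oint h\zeta^eF_\infty\check F_\infty$.*

*(b) Uniformly in $k$ and $z$,*

$$|\Delta u_k|+|\Delta v_k|\le C,\qquad \|u\|_{BV}+\|v\|_{BV}\le\frac C{1-|\xi|}.$$

**Proof.** Fix $k$, write $F=F_{2k+1}$, and put $\tilde p_m=\sum_jf_{2k+1,j}U_{m-j}$. Then $\tilde p_k=p_k$. By (5), each of $p_{k\pm1}-\tilde p_{k\pm1}$ is a combination of $U_0,\dots,U_{k+1}$ whose coefficients have absolute sum at most $C\bar\gamma_k$.

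(a) Replacing $p_{k+e}$ by $\tilde p_{k+e}$ changes $\int p_kp_{k+e}h\,d\tau$ by at most $C\bar\gamma_k\|h\|_*$. Next,

$$\int\tilde p_k\tilde p_{k+e}h\,d\tau=\oint h\zeta^eF\check F-\oint h\zeta^{-2k-2-e}F^2. \tag{9}$$

Let $\eta_m=\sup_{j\ge m,\,n\ge0}|\oint h\zeta^{-j}F_n^2|$. Then $\sum_m\eta_m\le64\|h\|_*\|M\|_*^2$, and the last term of (9) is at most $\eta_k$ in modulus. By (5),

$$F_{n+1}\check F_{n+1}-F_n\check F_n=\gamma_n^2F_n\check F_n-\gamma_n\big(\zeta^{-n-1}F_n^2+\zeta^{n+1}\check F_n^2\big).$$

So the first term on the right of (9) differs from its limit by at most

$$\sum_{n>2k}\big(C|\gamma_n|^2\|h\|_*+2|\gamma_n|\eta_n\big)\le C\bar\gamma_k\|h\|_*.$$

Both $\eta_k$ and $\bar\gamma_k$ are nonincreasing and summable. Multiplying by $1/B_k$ proves (a).

(b) Write $\Delta S_k^e=\sum_{n\ge0}d_{kn}U_n$. We claim that the matrix $(|d_{kn}|)$ has bounded row and column sums. The identity $U_iU_j-U_{i-1}U_{j-1}=U_{i+j}$ gives

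$$\tilde p_k\tilde p_{k+e}-\tilde p_{k-1}\tilde p_{k-1+e}=\sum_{n\ge0}\big([F^2]_{2k+e-n}-[F^2]_{2k+e+n+2}\big)U_n,$$

where brackets denote coefficients. These are dominated by the summable coefficients of $M^2$. So this expression, divided by $B_k$, contributes bounded row and column sums.

The rest of $\Delta S_k^e$ is a combination of products $U_iU_j$ with $0\le i,j\le k+1$, whose coefficients have absolute sum at most $C\bar\gamma_k$. Each product is a sum of at most $k+2$ distinct $U_n$. The rest thus contributes at most $C(k+2)\bar\gamma_k\le C$ to a row sum and $C\sum_k\bar\gamma_k\le C$ to a column sum. This proves the claim.

Finally, $(z-x)^{-1}=\sum_{n\ge0}\xi^{n+1}U_n$ and $WU_n=\sum_{j\in\mathbb Z}\hat W_jU_{n+j}$. Therefore

$$\left|\int\frac{U_nW\,d\tau}{z-x}\right|\le\sum_j|\hat W_j|\,|\xi|^{|n+j+1|}.$$

The right side is at most $\|W\|_1$, and its sum over $n$ is at most $2\|W\|_1/(1-|\xi|)$. The row bound gives the first inequality in (b), and the column bound gives the second. □

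### 4.2. The line searches as a fixed point problem

Put $g_k=p_k/\psi_k$, a polynomial in $\lambda$ that equals $1$ at $\lambda=0$, and put $r_k=(1-\alpha_k\lambda)g_k$. By (7),

$$g_1=r_0,\qquad g_{k+1}=(1+\beta_k)r_k-\beta_kg_{k-1}\quad(k\ge1). \tag{10}$$

Define $G_k=\int S_k^0W\,d\tau$, $H_k=\int S_k^1W\,d\tau$ and $J_k=v_k(\sigma)$. For real $\gamma$ we have $\beta_k>0$ and

$$G_k=\frac{\psi_k^2}{B_k}\langle g_k,Ag_k\rangle,\qquad H_k=\frac{\langle g_{k+1},Ag_k\rangle}{w_k},\qquad J_k=\frac{\langle g_{k+1},g_k\rangle}{w_k}.$$

Let $\rho_k=G_k+\alpha_kH_k+\alpha_{k-1}H_{k-1}$. For an integer $K\ge0$, consider the equations

$$H_k=-\nu J_k+(-1)^k\nu J_0\mathbf 1_{\{k<K\}}\qquad(k\ge0), \tag{11}$$

$$\Delta\rho_k=(1+1/\beta_k)H_{k-1}\Delta\alpha_k\qquad(k\ge1). \tag{12}$$

**Lemma 4.3.** *Let a real $\gamma\in\Omega$ satisfy (11) and (12). If $K\ge1$, then $g_0,\dots,g_K$ are the gradients of HGM. If $K=0$, then all the $g_k$ are the gradients of HGM°, with steplengths $\alpha_k$ and with $\omega_k=1+\beta_k$ for $k\ge1$. In both cases,*

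$$\|g_k\|^2-\|g_{k+1}\|^2=\rho_kw_k.$$

**Proof.** For $k=0$, equation (11) says that $\langle g_1,Ag_0\rangle=0$ if $K\ge1$, and that $\langle g_1,(A+\nu I)g_0\rangle=0$ if $K=0$. So $g_1$ is correct. For $k\ge1$, (10) gives

$$(1+\beta_k)\langle r_k,(A+\nu I)g_k\rangle=w_k\,(H_k+\nu J_k+H_{k-1}+\nu J_{k-1}).$$

By (11), this vanishes when $k<K$ or $K=0$. This is the first condition in (4).

For the second condition, put

$$E_k=\frac{\langle g_{k+1},g_{k+1}-r_k\rangle}{w_k},\qquad D_k=\frac{\|g_k\|^2-\|g_{k+1}\|^2}{w_k}.$$

Then $E_{-1}=E_0=0$ and

$$\langle g_{k+1},g_k\rangle=\|g_{k+1}\|^2+w_k(\alpha_kH_k-E_k). \tag{13}$$

Recurrence (10) can be written as

$$\frac{\psi_k^2}{B_k}Ag_k=\frac{g_k-g_{k+1}}{w_k}+\frac{g_k-g_{k-1}}{w_{k-1}},$$

where the last term is absent for $k=0$. Taking the inner product with $g_k$ and using (13) gives

$$\rho_k=D_k+E_k+E_{k-1}. \tag{14}$$

For $k\ge1$ we have $g_{k+1}-g_{k-1}=(1+1/\beta_k)(g_{k+1}-r_k)$. Take the inner product with $g_{k+1}$, and expand $\langle g_{k+1},g_{k-1}\rangle$ by (10) and (13). The result is

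$$(1+1/\beta_k)\Delta E_k=-\Delta D_k+(1+1/\beta_k)H_{k-1}\Delta\alpha_k.$$

By (12) and (14), the right side equals $E_k-E_{k-2}$. Hence $\Delta E_k=\beta_k\Delta E_{k-1}$, and every $E_k$ vanishes. Since $g_{k+1}-r_k=\beta_k(r_k-g_{k-1})$, this is the second condition in (4). The polynomial $r_k-g_{k-1}$ has degree $k+1$, so it is nonzero and (4) determines the iteration uniquely. The last assertion is (14). □

**Lemma 4.4.** *If $\nu(\kappa+K)$ is at most a sufficiently small constant depending only on $W$, then (11) and (12) have a real solution $\gamma\in\Omega$. It satisfies*

$$\|H\|_{\mathcal B}\le C\nu(\kappa+K),\qquad \|H\|_{BV}\le C\nu(\sqrt\kappa+K),\qquad \bar\rho_k\le C\bar\alpha_k\|H\|_{BV}. \tag{15}$$

**Proof.** Let $\mathcal Y=\{(y,y')\in\mathcal B^2:y_0=0\}$ and $\Phi(\gamma)=(G-1,H)$. The map $\Phi:\Omega\to\mathcal Y$ does not depend on $\kappa$, vanishes at $\gamma^*$, and is bounded by Lemma 4.2(a). It is holomorphic, as is any bounded map into $\mathcal Y$ with holomorphic coordinates (apply [16, Theorem 3.1] on complex lines).

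*Step 1: $\Phi'(\gamma^*)$ is invertible.* Denote a directional derivative at $\gamma^*$ by a dot. Then $\deg\dot p_k<k$, and the coefficient of $x^k$ in $\dot p_{k+1}$ is $-\dot T_k$. Orthogonality of the $p_k^*$ gives $\dot G_k=-\dot B_k/B_k^*$ and $\dot H_k=-\dot T_k$. Thus $\Phi'(\gamma^*)=-\Theta'(\gamma^*)$, where $\Theta=(\log B,T)$.

By (6) and (8),

$$\Theta'(0)d=\big((d_1-d_{2k+1})_k,\ (d_0-d_{2k+2})_k\big),$$

which is an isomorphism of $\mathcal B_0$ onto $\mathcal Y$. If $\gamma$ has finite support, then $\Theta'(\gamma)-\Theta'(0)$ involves only finitely many $d_j$ and so has finite rank. The truncations of $\gamma^*$ converge to $\gamma^*$, and $\Theta$ is holomorphic on $\Omega$. Hence $\Theta'(\gamma^*)$ is a compact perturbation of an isomorphism, and it suffices to prove injectivity.

Suppose $\Theta'(\gamma^*)d=0$, where we may take $d$ real. Along $\gamma^*+td$, all $a_k$ and $b_k$ have derivative zero at $t=0$. The same is then true of all moments of $V\,d\tau$, which are polynomials in the $a_k$ and $b_k$. The function $V=B_\infty/(F_\infty\check F_\infty)$ is holomorphic in $t$ in the uniform norm. Its derivative is a continuous function with vanishing moments, so it is zero. The last statement of (S1) gives $d=0$.

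*Step 2: the perturbation is small.* For $\gamma\in\Omega$, let $\tilde H_k$ be the right side of (11), and put

$$\tilde G_k=1+\alpha_0\tilde H_0-\alpha_k\tilde H_k-\alpha_{k-1}\tilde H_{k-1}+\sum_{j=1}^k(1+1/\beta_j)\tilde H_{j-1}\Delta\alpha_j.$$

Equations (11) and (12) say that $\Phi(\gamma)=\Psi(\gamma):=(\tilde G-1,\tilde H)$.

Since $1/\lambda=\frac q{1-q^2}\sum_jq^{|j|}\zeta^j$ and $1-q\asymp\kappa^{-1/2}$, we have $\|W/\lambda\|_*\le C\kappa$. Lemma 4.2 gives $\|J\|_{\mathcal B}\le C\kappa$, $\|J\|_{BV}\le C\sqrt\kappa$ and $|J_0|\le C$. So $\tilde H$ obeys the first two bounds in (15). Summation by parts and Lemma 4.1(c) give

$$\Big|\sum_{j>k}(1+1/\beta_j)\tilde H_{j-1}\Delta\alpha_j\Big|\le C\bar\alpha_k\|\tilde H\|_{BV}. \tag{16}$$

Therefore $\Psi$ is holomorphic, with $\sup_\Omega\|\Psi\|\le C\nu(\kappa+K)$.

*Step 3: contraction.* Consider the map $\gamma\mapsto\gamma-\Phi'(\gamma^*)^{-1}(\Phi-\Psi)(\gamma)$. It preserves real sequences and moves $\gamma^*$ by at most $C\nu(\kappa+K)$. By Cauchy's estimates, on the ball of half the radius of $\Omega$ its derivative has norm at most

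$$C\|\gamma-\gamma^*\|_{\mathcal B}+C\nu(\kappa+K).$$

It is therefore a contraction of a small closed real ball into itself. At its fixed point $H=\tilde H$, and (16) is the third bound in (15). □

### 4.3. The cost of the mismatch

The ratio $W/V$ may vary by an amount of order $\nu\kappa$ over the spectrum. The next lemma shows that, for moderate $K$, it varies much less where $\lambda$ is small.

**Lemma 4.5.** *For the solution in Lemma 4.4, the ratio $R=W/V$ satisfies $R\asymp1$ and*

$$|R-G_\infty|\le C\big(\|H\|_{BV}+\lambda\|H\|_{\mathcal B}\big)\quad\text{on }[\ell,L].$$

**Proof.** The first assertion follows from Lemma 4.1. By (7),

$$(x-a_k)S_k^0=S_k^1+S_{k-1}^1,\qquad (x-a_k)\Delta S_k^1=b_{k+1}S_{k+1}^0-b_kS_{k-1}^0.$$

Integrating against $W\,d\tau/(z-x)$ gives

$$(z-a_k)u_k=G_k+v_k+v_{k-1},\qquad (z-a_k)\Delta v_k=\Delta H_k+b_{k+1}u_{k+1}-b_ku_{k-1}. \tag{17}$$

Hence $\Gamma_k=b_{k+1}u_ku_{k+1}-v_k^2$ satisfies

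$$\Delta\Gamma_k=G_k\Delta v_k-u_k\Delta H_k. \tag{18}$$

Put $\rho_k'=\rho_k+H_{k-1}\Delta\alpha_k$. The definition of $\rho_k$ and the first identity in (17) give

$$G_k=\rho_k'-\alpha_k(H_k+H_{k-1}),\qquad u_k=\alpha_k(G_k+v_k+v_{k-1})+(\sigma-z)\alpha_ku_k.$$

Substituting these in (18), we obtain

$$\Delta\Gamma_k=\rho_k'\Delta v_k-2\alpha_k\Delta(Hv)_k-\alpha_kG_k\Delta H_k-(\sigma-z)\alpha_ku_k\Delta H_k.$$

Sum over $k\ge0$, use $G_\infty=\rho'_\infty-2\alpha_\infty H_\infty$, and sum the last term by parts:

$$\begin{aligned}\Gamma_\infty-G_\infty v_\infty={}&\sum_k(\rho_k'-\rho'_\infty)\Delta v_k-2\sum_k(\alpha_k-\alpha_\infty)\Delta(Hv)_k-\sum_k\alpha_kG_k\Delta H_k\\&-(\sigma-z)\sum_k(H_\infty-H_{k-1})\Delta(\alpha u)_k.\end{aligned}$$

By Lemma 4.2(b), $|\Delta u_k|+|\Delta v_k|\le C$, and so $|u_k|+|v_k|\le C(k+1)$. Since $(k+1)\bar\alpha_k\le C$, it follows that

$$|\Delta(Hv)_k|\le C|H_k|+Ck|\Delta H_k|,\qquad |\Delta(\alpha u)_k|\le C.$$

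Together with (15), these estimates bound each of the first three sums by $C\|H\|_{BV}$ and the fourth by $C\|H\|_{\mathcal B}$. Thus, uniformly in $z$,

$$|\Gamma_\infty-G_\infty v_\infty|\le C\big(\|H\|_{BV}+|\sigma-z|\,\|H\|_{\mathcal B}\big). \tag{19}$$

We now identify the left side. Lemma 4.2(a) gives $G_\infty=\oint R$ and $u_\infty=\oint R/(z-x)$. Therefore

$$\mathcal C(\xi):=(\xi^{-1}-\xi)u_\infty=\hat R_0+2\sum_{j\ge1}\hat R_j\xi^j,$$

and $\operatorname{Re}\mathcal C$ is the Poisson integral of $R$. Since $a_k\to0$ and $b_k\to1$, (17) gives $zu_\infty=G_\infty+2v_\infty$. Hence

$$4(\Gamma_\infty-G_\infty v_\infty)=G_\infty^2-(z^2-4)u_\infty^2=G_\infty^2-\mathcal C^2.$$

As $\operatorname{Re}\mathcal C>0$, we have $|G_\infty+\mathcal C|\ge G_\infty\ge c$. So $|\mathcal C-G_\infty|$ also obeys the bound in (19). Take real parts and let $\xi$ tend radially to the circle, where $\sigma-z\to\lambda$. □

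**Theorem 4.6.** *For each profile $W$ there is $c_0>0$ with the following property. Suppose that Assumption A holds and $0<\nu\le c_0\ell$.*

*(i) For $1\le k\le c_0(\ell/\nu)\kappa^{3/4}$, and in particular for $1\le k\le\kappa^{3/4}$, HGM satisfies*

$$\|g_k^{MR}\|\le\|g_k\|<\|g_{k-1}^{MR}\|.$$

*(ii) For $k\le c_0(\ell/\nu)\kappa$, and in particular for $k\le\kappa$, HGM satisfies*

$$\|g_k\|\le2\|g_k^{MR}\|\le4\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^k\|g_0\|.$$

*(iii) HGM° satisfies the inequalities in (i) for every $k\ge1$. Its coefficients converge to those of Polyak's heavy ball method: $\alpha_k\to2/(L+\ell)$ and $\omega_k\to1+q^2$.*

**Proof.** Fix $k\ge1$. Take $K=k$ for HGM and $K=0$ for HGM°. In all three cases $\nu(\kappa+K)\le16c_0$, so Lemmas 4.3–4.5 apply when $c_0$ is small.

The difference $s=g_k-g_k^{MR}$ is $\lambda$ times a polynomial of degree less than $k$. The two orthogonality properties give

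$$\langle g_k^{MR},s\rangle=0,\qquad \langle g_k/R,s\rangle=\int g_k\frac s\lambda\,V\,d\tau=0.$$

Therefore $\|g_k\|^2=\|g_k^{MR}\|^2+\|s\|^2$ and $\|s\|^2=\langle(1-G_\infty/R)g_k,s\rangle$. By Lemma 4.5 and (15),

$$\|s\|\le C\nu(\sqrt\kappa+K)\|g_k\|+C\nu(\kappa+K)\|Ag_k\|. \tag{20}$$

Since $\lambda\le8$, this gives $\|s\|\le Cc_0\|g_k\|\le\|g_k\|/2$. Together with (3), it proves (ii).

Next, $\gamma^*$ solves (11) and (12) for $\nu=0$, with $\rho_k=1$. The last identity of Lemma 4.3, whose proof allows $\nu=0$, and Lemma 4.1 give

$$\|g_{k-1}^{MR}\|^2-\|g_k^{MR}\|^2=w_{k-1}^*\asymp\frac1{U_{k-1}(\sigma)U_k(\sigma)}\ge U_k(\sigma)^{-2}. \tag{21}$$

By Lemmas 4.1 and 4.2,

$$\|g_k\|^2=\frac{B_ku_k(\sigma)}{\psi_k^2}\le C\sqrt\kappa\,w_{k-1}^*,\qquad \|Ag_k\|^2\le\frac{8B_kG_k}{\psi_k^2}\le Cw_{k-1}^*.$$

Inserting these bounds in (20), we arrive at

$$\|g_k\|^2-\|g_k^{MR}\|^2\le C\Big(\frac\nu\ell\Big)^2\big(1+K\kappa^{-3/4}\big)^2\big(\|g_{k-1}^{MR}\|^2-\|g_k^{MR}\|^2\big). \tag{22}$$

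In cases (i) and (iii), the factor multiplying the last bracket is at most $4Cc_0^2$, which is less than $1$ for small $c_0$. This proves the inequalities. The limits in (iii) follow from $a_k\to0$ and Lemma 4.1(c). □

Let $N(\epsilon)$ be the first $k$ at which a method satisfies $\|g_k\|\le\epsilon\|g_0\|$.

**Corollary 4.7.** *Under the hypotheses of Theorem 4.6, let $\kappa$ be sufficiently large in terms of $W$, and let $e^{-\sqrt\kappa}\le\epsilon\le\kappa^{-1/4}$. Then*

$$N^{CG}(\epsilon)-N^{HGM}(\epsilon)=\tfrac18\sqrt\kappa\log\kappa+O(\sqrt\kappa).$$

**Proof.** At $x=\sigma$ we have $1/(U_jU_{j+1})=q^{j+1}/U_j-q^{j+2}/U_{j+1}$. Summing (21) and then using (3) gives

$$\|g_k^{MR}\|^2\asymp\frac{q^{k+1}}{U_k(\sigma)}\asymp\frac{q^{2k}}{\min(k+1,\sqrt\kappa)},\qquad \|g_k^{CG}\|^2\asymp q^{2k}.$$

For $W=1$ these agree with the exact formulas in [6]. With $t=\log(1/q)=2\kappa^{-1/2}+O(\kappa^{-3/2})$, we obtain

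$$N^{CG}(\epsilon)=\frac{\log(1/\epsilon)}t+O(\sqrt\kappa),\qquad N^{MR}(\epsilon)=\frac{\log(1/\epsilon)-\frac14\log\kappa}t+O(\sqrt\kappa).$$

The second formula also holds for $N^{MR}(\epsilon/2)$, which is therefore at most $\kappa$. Theorem 4.6(ii) now gives $N^{MR}(\epsilon)\le N^{HGM}(\epsilon)\le N^{MR}(\epsilon/2)$. Subtracting the two formulas completes the proof. □

**Corollary 4.8.** *Consider a sequence of finite problems (1) whose spectral measures converge in moments to $\mu$, where $\mu$ and $\nu$ satisfy the hypotheses of Theorem 4.6. For each fixed $k$ allowed in part (i) for HGM, or in part (iii) for HGM°, inequality (2) holds for all but finitely many of the problems.*

**Proof.** The lower bound in (2) always holds. The squared gradient norms of both methods are rational functions of finitely many moments, and their denominators do not vanish at $\mu$. So the strict upper bound persists under small changes of those moments. □

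**Remark 1.** Let $A=XX^\top/m$, where $X$ is an $n\times m$ standard Gaussian matrix and $n/m\to d\in[0.03,1)$. Take a deterministic unit vector $b$ and $x_0=0$. The moments converge in probability to those of the Marchenko–Pastur law [6]. If $\nu\le c_0(1-\sqrt d)^2$, then (2) holds with probability tending to one at each fixed admissible $k$. Here $c_0$ is an absolute constant.

## 5. Comparison with published numerical results

Under Assumption A, (3), (21) and Lemma 4.1(c) give $\|g_k^{MR}\|^2/\|g_k^{CG}\|^2\to1-q^2$. A method that follows MR should therefore stop about $\log(1-q^2)/\log q^2$ iterations before CG when the tolerance is small. Table 1 compares this number with the largest problems in Tables 2 and 3 of [1]. We ran no new experiments.

**Table 1.** Iterations saved by HGM relative to CG.

| $n$ | $\kappa$ | CG in [1] | HGM in [1] | Observed saving | Predicted saving |
|---|---|---|---|---|---|
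| 20000 | $e^5$ | 124 | 120 | 4 | 3.9 |
| 20000 | $e^{10}$ | 1566 | 1436 | 130 | 135 |
| 20000 | $e^{15}$ | 19781 | 17283 | 2498 | 2764 |
| 10000 | $10^3$ | 328.2 | 311.8 | 16.4 | 16.8 |
| 10000 | $10^4$ | 1054.0 | 978.4 | 75.6 | 81 |
| 10000 | $10^5$ | 3382.4 | 3075.0 | 307.4 | 346 |
| 10000 | $10^6$ | 10808.0 | 9677.8 | 1130.2 | 1381 |

These experiments use geometrically spaced eigenvalues and $\nu=\ell/2$, so Theorem 4.6 does not cover them. The agreement involves no fitted parameter and suggests that the same mechanism operates more widely.

## 6. Conclusions

For spectral densities of Marchenko–Pastur type and $\nu\le c_0\ell$, the mismatch in HGM costs less than one iteration during the first $\kappa^{3/4}$ iterations. With the first correction omitted, this holds at every iteration. The reason is that HGM runs the minimal residual recurrence of a modified density, and the modification is almost constant near the small eigenvalues. In this setting, the result also proves and quantifies the advantage over CG that was observed in [1].

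We have not computed $c_0$, and the proof does not reach the full range $\nu\le\ell$ of [1]. It does not treat rounding errors, other edge behaviour, or the original initialization beyond $c_0L/\nu$ iterations. The last restriction comes from the alternating term in (11), which is created by the first correction and does not decay.
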